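\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand\D{\,\mathrm{d}}
\newcommand\K{\mathcal{K}}
\newcommand\M{\mathcal{M}}
\newcommand\W{\mathcal{W}}
\newcommand\G{\mathcal{G}}
\newcommand\E{\mathcal{E}}
\newcommand\J{\mathcal{J}}
\newcommand\Li{\mathcal{L}}
\newcommand\R{\mathbb{R}}
\newcommand\ii{\mathrm{i}}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\demo}{\noindent\textbf{\em Proof. }}
\newcommand{\findemo}{\hfill$\square$\medskip}

\title{\bf Generic Asymptotic Stability for Every Input, and Resonant Time Scales, of Weakly Dissipative Analytic Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

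\begin{abstract}
We consider $p$ analytic vector fields of $\R^d$ with a common analytic weak Lyapunov function $V$, which none of them conserves identically. We prove that, after almost any $V$-preserving perturbation from an explicit finite-dimensional family, the origin is locally asymptotically stable for every input, however chaotic. No condition on the sets where the dissipation vanishes is needed. The basin may depend on the input.

If moreover no convex combination of the perturbed fields vanishes away from the origin, then each input drives a fixed invariant neighborhood to the origin at all time scales except at most $p-1$. This bound is sharp.

For linear systems no genericity is needed. Every input is stabilizing at all but finitely many time scales if and only if all the convex combinations of the matrices are Hurwitz. For quadratic $V$ there are then at most $(d-1)(d-2)/2$ exceptions, and the order $d^2$ is optimal.
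\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_p$ be vector fields of $\R^d$ with a common weak Lyapunov function $V$. The origin is stable whatever the switching law, and the question is to know when it is attractive.

Two kinds of answers are available. One can restrict the inputs, by a dwell-time \cite{BM} or by requiring them to be nonchaotic \cite{BJ,JN}. One can also allow chaotic inputs and restrict the geometry of the sets $\K_i=\{\Li_{f_i}V=0\}$. Jouan and Naciri \cite{JN} follow both routes. They reach a necessary and sufficient condition for two analytic, globally asymptotically stable fields of the plane, with a proper analytic $V$ whose only critical point is the origin: the system is globally uniformly asymptotically stable (GUAS) if and only if no convex combination of the fields vanishes outside the origin.

For two Hurwitz matrices and a quadratic $V$, Balde, Jouan and Naciri \cite{BJN} showed that GUAS is equivalent to the observability of a bilinear system for all inputs (see \cite{MG} for a nonlinear sufficient condition of this type). They conjectured that it holds as soon as all the convex combinations are Hurwitz. The difficulty is that fast switching can steer a trajectory along the $\K_i$'s with almost no loss, and that this can persist under perturbation.

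The purpose of this paper is to show that this phenomenon is a resonance. Say that an input is run at the \emph{time scale} $\rho$ if all its durations are multiplied by $\rho$. For analytic data we prove the following.
\begin{enumerate}
\item If no mode conserves $V$ identically, then a generic system is locally asymptotically stable \emph{for every input}, with a basin that may depend on the input (Theorem~\ref{local}). Here ``generic'' refers to perturbations which are common to all the modes and change neither $V$ nor the $\Li_{f_i}V$.
\item For these generic systems the planar criterion of \cite{JN} extends to every dimension and any number of modes, up to at most $p-1$ time scales for each input (Theorem~\ref{global}). A similar statement holds for a fixed dissipative Hamiltonian structure and a generic energy (Theorem~\ref{energy}).
\item For \emph{every} linear system with an analytic weak Lyapunov function, the Hurwitz condition of \cite{BJN} is necessary and sufficient for each input to be stabilizing at all but finitely many time scales. If $V$ is quadratic there are at most $(d-1)(d-2)/2$ exceptions (Theorem~\ref{linear}). This yields a local result for nonlinear systems that uses neither genericity nor analyticity (Corollary~\ref{smooth}).
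\end{enumerate}
These are not GUAS statements. The examples show that the dependence of the basin on the input, the exceptional time scales, and the genericity in Theorems~\ref{local} and~\ref{global} are all unavoidable.

As in \cite{BJ,JN}, we study limit trajectories of the convexified system. The new point is that one limit input serves for all initial conditions and all time scales at once. It has $p-1$ degrees of freedom at each instant, and each moving trajectory that it keeps in a set $\K_i$ generically uses at least one of them.

The counting of jets that makes this precise goes back to the theorems of Gauthier and Kupka \cite{GK} and of Balde and Jouan \cite{BJ98} on generic observability. Those theorems need more outputs than inputs, whereas here one scalar constraint is enough for any number of modes. In the linear case we use the observability matrix of Silverman and Meadows \cite{SM}. That Hurwitz frozen matrices give stability at \emph{slow} time scales is classical \cite{De}. The sensitivity of a nondecaying periodic law to its period was exploited by Morris \cite{Mo} for a planar system.

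Section~\ref{Position} contains the definitions and Section~\ref{Limit} the results on limit inputs. The perturbations are studied in Section~\ref{Perturb}, and the nonlinear theorems are proved in Sections~\ref{General} and~\ref{Energy}. Section~\ref{Linear} treats linear systems and Section~\ref{Examples} gives the examples.

\section{Statement of the Problem}\label{Position}

Let $d\ge2$ and $p\geq 2$. The fields $f_1,\dots,f_p$ and the function $V$ are real analytic on a connected open neighborhood $\W$ of the origin of $\R^d$. The fields vanish at the origin, $V$ is positive definite, and $\Li_{f_i}V\le0$ for all $i$. We call $V$ the \emph{energy}.

We assume that $V$ is a proper map from $\W$ to $[0,R^*[$ for some $R^*\in\,]0,+\infty]$, so that solutions exist for all positive times. This can always be arranged by shrinking $\W$, and it holds with $\W=\R^d$ for a radially unbounded $V$.

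An \emph{input} is a piecewise constant function $u:[0,+\infty[\to\{1,\dots,p\}$. A \emph{relaxed input} is a measurable function from $[0,+\infty[$ to the simplex
$$\Delta=\{w\in\R^p;\ w_i\ge0,\ \textstyle\sum_i w_i=1\}.$$
Inputs are viewed as relaxed inputs with values at the vertices. We write $f_w=\sum_iw_if_i$ and, for a time scale $\rho>0$, we denote by $\Phi^\rho_u(t,x)$ the solution of
\begin{equation}\tag{S}
\dot x=\rho\, f_{u(t)}(x)
\end{equation}
starting at $x$. Up to a change of time, this is the solution of the usual switched system for the input $t\mapsto u(t/\rho)$.

\begin{defi}
The \emph{limit energies} of $u$ at the scale $\rho$ are the numbers $\lim_{t\to+\infty}V(\Phi_u^\rho(t,x))$, $x\in\W$. A \emph{resonance} of $u$ is a pair $(\rho,R)$ such that $R>0$ is a limit energy at the scale $\rho$. The scale $\rho$ is then called \emph{resonant}.
\end{defi}

At a nonresonant scale, all the solutions starting in $\W$ tend to the origin. If the positive limit energies at the scale $\rho$ are bounded below by $R_1>0$, then the solutions starting in $\{V<R_1\}$ tend to the origin, and (S) is asymptotically stable.

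\begin{defi}
The mode $i$ is \emph{dissipative} if $\Li_{f_i}V$ is not identically zero. Let $D$ be the set of these modes. A relaxed input $u$ is \emph{active} if
$$\limsup_{t\to+\infty}\int_t^{t+1}\sum_{i\in D}u_i(s)\D s>0 .$$
\end{defi}

If all the modes are dissipative, then all the inputs are active. For a nonempty $I\subseteq\{1,\dots,p\}$ we set $\K_I=\bigcap_{i\in I}\K_i$.

We use standard facts on stratification and dimension of analytic sets \cite{BiM,DM}. Such a set is a countable union of analytic submanifolds, which can be chosen so that $V$ has constant rank on each of them. If it is not discrete, it contains a regular analytic arc. The zero set of a nonzero analytic function on a connected manifold has positive codimension.

In Sections~\ref{Perturb} and~\ref{General} we assume:
\begin{equation}\tag{W}
\begin{array}{l}
\nabla V\neq0 \text{ on }\W\setminus\{0\},\text{ and}\\
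\dim(\K_i\cap\{V=R\})\le d-2\ \text{ for } i\in D \text{ and } 0<R<R^*.
\end{array}
\end{equation}

\begin{rema}\label{shrink}
Condition (W) is no restriction locally. On a closed ball centered at the origin and contained in $\W$, the function $V$ has finitely many critical values. For $i\in D$ we have $\dim\K_i\le d-1$, so only finitely many level sets meet $\K_i$ in dimension $d-1$ within the ball. Choose $R^*>0$ below all the positive values just mentioned and below the minimum of $V$ on the boundary of the ball. Then replace $\W$ by the part of the ball where $V<R^*$.
\end{rema}

\section{Limit Inputs and Lossless Trajectories}\label{Limit}

For the weak-$*$ topology the relaxed inputs form a compact metrizable space, in which the inputs are dense. The solution $\Phi^\rho_w(t,x)$ depends continuously on $(w,\rho,x)$, uniformly for bounded $t$ (see \cite[Theorem 1 and Section 10.1]{So}). A \emph{limit input} of $u$ is a limit of shifts $u(t_k+\cdot)$ with $t_k\to+\infty$.

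A trajectory is \emph{lossless} if $V$ is constant along it. We set
$$\M^\rho_w=\{x\in\W;\ \forall t\ge0,\ V(\Phi^\rho_w(t,x))=V(x)\}.$$
For the constant input $i$ this is the set $\M_i$ of \cite{JN}. Let $I_w(t)=\{i;\ w_i(t)>0\}$. Along a lossless trajectory $x(t)$ we have $\sum_iw_i(t)\Li_{f_i}V(x(t))=0$ almost everywhere. No term of this sum is positive, hence
\begin{equation}\label{inK}
x(t)\in\K_{I_w(t)}\quad\text{for almost all }t.
\end{equation}

The next two propositions use only the smoothness of the data. The first one is a variant of \cite[Proposition 2]{JN}, in which $w$ depends neither on the initial condition nor on the scale.

\begin{prop}\label{limit}
Let $w=\lim u(t_k+\cdot)$ be a limit input of a relaxed input $u$. For all $\rho>0$ and $x\in\W$, each cluster point of $(\Phi_u^\rho(t_k,x))_k$ belongs to $\M_w^\rho$. In particular all the limit energies of $u$ at the scale $\rho$ belong to $V(\M^\rho_w)$.
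\end{prop}

\demo
Cluster points exist because $V$ is proper. If $\ell$ is one of them, then along a subsequence $\Phi^\rho_u(t_k+t,x)\to\Phi^\rho_w(t,\ell)$ for every $t\geq0$. Thus $V(\Phi^\rho_w(t,\ell))$ is equal to the limit energy of $x$ for every $t$.
\findemo

The second one goes back from relaxed inputs to inputs. It is a uniform version of the infinite-time relaxation theorem of \cite{ISW}.

\begin{prop}\label{shadow}
Let $w$ be a relaxed input, $X$ a compact set of pairs $(\rho,x)$ with $x\in\M^\rho_w$, and $\delta>0$. There is an input $u$ such that, for each $(\rho,x)\in X$, some $y$ with $\|y-x\|\le\delta$ satisfies $V(\Phi^\rho_u(t,y))\to V(x)$.
\end{prop}

\demo
Choose $R<R'<R^*$ with $V(x)\le R$ for $(\rho,x)\in X$. Decrease $\delta$ so that the closed $\delta$-neighborhood of $\{V\le R\}$ lies in $\{V<R'\}$. Multiply the fields by a smooth function with compact support in $\W$, equal to $1$ on $\{V\le R'\}$. The backward flows over intervals of length one are then defined on $\R^d$, with a Lipschitz constant $\lambda\ge1$ common to all the inputs and all the scales occurring in $X$.

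For $(\rho,x)\in X$ write $x_n=\Phi^\rho_w(n,x)$. By density and compactness we can choose $u$ on $[n,n+1[$ so that, for all $(\rho,x)\in X$, it steers $x_n$ to within $\delta(2\lambda)^{-n-1}$ of $x_{n+1}$.

For $k\le n$, let $y_k^n$ be the value at time $k$ of the $u$-solution that passes through $x_n$ at time $n$. Then $y^k_k=x_k$ and $\|y_k^{n+1}-y_k^n\|\le\delta2^{-n-1}$. The limits $y_k=\lim_ny_k^n$ are therefore the values at integer times of one $u$-solution, and $\|y_k-x_k\|\le\delta2^{-k}$. This solution starts, hence stays, in $\{V<R'\}$, where the fields have not been modified. Take $y=y_0$.
\findemo

Limit inputs are only measurable. The following lemma replaces them locally by analytic ones. Arguments of this kind are due to Sussmann \cite{Su} and to Gauthier and Kupka \cite{GK}.

\begin{lem}\label{regular}
Let $g_i$, $i\in I$, be finitely many analytic vector fields on an open subset of a Euclidean space, and $X$ a countable union of analytic submanifolds of this subset. Let $z$ be a continuous curve and $T$ a set of positive measure such that, for all $t\in T$,
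$$z(t)\in X,\qquad \dot z(t)=\sum_{i\in I}w_i(t)g_i(z(t)),\qquad \sum_{i\in I}w_i(t)=1 .$$
Then there are $t_0\in T$ and functions $\zeta$, $v$, analytic near $0$, such that $\zeta(0)=z(t_0)$, $v(0)=w(t_0)$ and
$$\zeta(t)\in X,\qquad \dot\zeta=\sum_{i\in I}v_i\,g_i(\zeta),\qquad\sum_{i\in I}v_i=1 .$$
\end{lem}

\demo
Among the connected analytic submanifolds $Y\subseteq X$ for which $T_Y=\{t\in T;\ z(t)\in Y\}$ has positive measure, choose one of least dimension. After shrinking it, we can assume that $Y$ is the zero set of an analytic submersion $h$ on some open set ($h$ has no component if $Y$ is open). By minimality, a nonzero analytic function on $Y$ is nonzero at $z(t)$ for almost all $t\in T_Y$.

For $y\in Y$ consider the linear equations
$$\sum_iv_i\D h(y)g_i(y)=0,\qquad\sum_iv_i=1,$$
which we write $A(y)v=b$. If $t$ is not isolated in $T_Y$, then $\D h(z(t))\dot z(t)=0$, that is $A(z(t))w(t)=b$. Let $r$ be the maximal rank on $Y$ of the augmented matrix $(A\,|\,b)$. This rank is attained at $z(t)$ for almost all $t\in T_Y$.

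Fix $t_0\in T_Y$ with both properties. The equations are solvable at $z(t_0)$, so $A(z(t_0))$ has rank $r$. Consequently both $A$ and $(A\,|\,b)$ have rank $r$ near $z(t_0)$ in $Y$. Cramer's rule gives there an analytic solution $v(y)$ with $v(z(t_0))=w(t_0)$. The field $\sum_iv_i(y)g_i(y)$ is tangent to $Y$, and we take for $\zeta$ its integral curve through $z(t_0)$.
\findemo

\section{Lossless Perturbations}\label{Perturb}

Assume (W). Fix an analytic function $\theta$ on $\W$ that does not vanish outside the origin, and an integer $N\ge p^2(d+3)$. Let $\G_N$ be the space of skew-symmetric $d\times d$ matrices $G(x)$ whose entries are polynomials of degree at most $N$. For $G\in\G_N$ we consider the fields
\begin{equation}\label{perturbed}
f_i^G=f_i+\theta\,G\,\nabla V,\qquad i=1,\dots,p.
\end{equation}
They satisfy $\Li_{f_i^G}V=\Li_{f_i}V$, so $D$ and the $\K_i$'s do not depend on $G$. One can take $\theta=1$. One can also take $\theta=\|x\|^{2m}$, in which case the $2m$-jets of the fields at the origin are unchanged.

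Let $I$ be a set of modes that meets $D$. If one of the sets $\K_I\cap\{V=R\}$ has positive dimension, we put
$$c_I=d-1-\max_{R>0}\dim(\K_I\cap\{V=R\}),\qquad \nu_I=\left\lfloor\frac{\#I-1}{c_I}\right\rfloor .$$
Here $c_I\ge1$ by (W). Otherwise we put $\nu_I=0$. Let $\nu$ be the largest of the $\nu_I$, so that $\nu\le p-1$. Finally let $L=\lfloor N/p\rfloor$, and notice that $L>pd$.

Codimensions of sets of parameters are understood in the sense of Hausdorff dimension.

\begin{lem}\label{count}
Let $F$ be a finite-dimensional vector space and $\J$ a manifold. Let $A_j:F\to\R^m$ be linear maps of constant rank $r$ and $b_j\in\R^m$, both smooth in $j\in\J$. Then $\{G\in F;\ \exists j,\ A_jG=b_j\}$ has codimension at least $r-\dim\J$.
\end{lem}

\demo
The orthogonal projection $\Pi_j$ on the range of $A_j$ is smooth in $j$. Hence $\{(j,G);\ A_jG=\Pi_jb_j\}$ is a manifold of dimension $\dim\J+\dim F-r$. Its projection on $F$ contains the set under consideration.
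\findemo

\begin{lem}\label{interp}
Let $\xi_1,\dots,\xi_n$, $n\le p$, be germs of smooth curves at distinct points of $\W\setminus\{0\}$, with nonzero velocities at $t=0$. The linear map
$$G\in\G_N\longmapsto\big((\theta G\nabla V)(\xi_a(t))\bmod t^L\big)_{1\le a\le n}$$
has rank $nL(d-1)$.
\end{lem}

\demo
Put $y_a=(\theta\nabla V)(\xi_a)$, so that $y_a(0)\ne0$. The range is contained in the space of those $(z_a)$ for which $\langle z_a,y_a\rangle=0\bmod t^L$ for all $a$. This space has dimension $nL(d-1)$.

Conversely, for such a family, the skew-symmetric matrices
$$\sigma_a=(z_ay_a^T-y_az_a^T)/\|y_a\|^2$$
satisfy $\sigma_ay_a=z_a\bmod t^L$. Choose a linear form $\lambda$ that separates the points $\xi_a(0)$ and vanishes on none of the $\dot\xi_a(0)$. It is a local coordinate on each curve. By Hermite interpolation in one variable, there is a skew-symmetric $G$, polynomial in $\lambda(x)$ of degree less than $nL\le N$, with $G(\xi_a)=\sigma_a\bmod t^L$ for all $a$.
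\findemo

\begin{prop}\label{generic}
There is a set $\E_N\subset\G_N$ of codimension at least $L-pd$, hence of measure zero, such that for $G\notin\E_N$ the fields \eqref{perturbed} have the following properties.
\begin{enumerate}
\item Let $w$ be a relaxed input and let $I$ meet $D$. Let $(\rho_a,x_a)$ be $\nu_I+1$ distinct pairs with $x_a\in\M_w^{\rho_a}$, and $x_a(t)=\Phi_w^{\rho_a}(t,x_a)$. Then for almost all $t$ such that $I_w(t)=I$, one of the vectors $f^G_{w(t)}(x_a(t))$ vanishes.
\item If the support of $w\in\Delta$ meets $D$, then $f_w^G$ has finitely many zeros in each compact subset of $\W$.
\end{enumerate}
\end{prop}

\demo
For each $I$ that meets $D$, write once and for all $\K_I\setminus\{0\}$ as a countable union of analytic submanifolds, called strata, on which $V$ has constant rank. Their dimension is at most $d-1$. The level sets of $V$ in a stratum are submanifolds, which we call its leaves.

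\emph{1.} Put $n=\nu_I+1$ and $q=\#I$, so that $n\le q$. Assume that, on a set $T$ of positive measure, $I_w(t)=I$ and none of the $n$ vectors vanishes.

The points $x_a(t)$ are distinct for almost all $t\in T$. Indeed, if $\rho_a=\rho_b$ this follows from uniqueness of solutions. If $\rho_a\ne\rho_b$, the two curves have the same derivative at almost every time where they coincide, and this forces $f^G_{w(t)}(x_a(t))=0$.

By \eqref{inK} we can shrink $T$, keeping its measure positive, so that the points are distinct, the differential equations hold, and each $x_a(t)$ lies in a fixed stratum $M_a$, hence in a fixed leaf. Apply Lemma~\ref{regular} in $\W^n$ to the fields $(\rho_1f_i^G,\dots,\rho_nf_i^G)$ and to the product of these leaves. We get analytic germs $\xi_a$, in leaves of the $M_a$, at distinct points and with nonzero velocities, and an analytic germ $v$ with $\sum_{i\in I}v_i=1$, such that
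\begin{equation}\label{jets}
(\theta G\nabla V)(\xi_a)=\rho_a^{-1}\dot\xi_a-\sum_{i\in I}v_if_i(\xi_a),\qquad a=1,\dots,n.
\end{equation}
In particular the leaves have positive dimension. Hence $c_I$ is defined and $nc_I\ge q$.

For fixed $I$ and $M_1,\dots,M_n$, let $\J$ be the manifold of the following data:
\begin{itemize}
\item the $n$ positive numbers $\rho_a$;
\item the $L$-jets of $n$ curves lying in leaves of the $M_a$, at distinct points and with nonzero velocities, each of which depends on at most $d-1+L(d-1-c_I)$ parameters;
\item the $(L-1)$-jet of $v$, which depends on $L(q-1)$ parameters.
\end{itemize}
Modulo $t^L$, equation \eqref{jets} has the form $A_jG=b_j$ with $j\in\J$, and $A_j$ has rank $nL(d-1)$ by Lemma~\ref{interp}. By Lemma~\ref{count}, $G$ belongs to a set that depends only on $I$ and the $M_a$, and whose codimension is at least
$$nL(d-1)-\dim\J\ \ge\ L(nc_I-q+1)-nd\ \ge\ L-pd .$$

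\emph{2.} If the second property fails, the zero set of $f^G_w$ contains a regular analytic arc $\xi$ that avoids the origin. Take $i\in D$ with $w_i>0$. Since $\Li_{f^G_w}V=0$ on the arc, it lies in $\K_i$. By Baire's theorem a subarc lies in one stratum $M$. After shrinking it again, we can use one of the coordinates of $\R^d$, shifted by a constant, as its parameter.

The $(L-1)$-jets of curves of $M$ parametrized in this way form a manifold of dimension
$$\dim M+(L-1)(\dim M-1)\le L(d-2)+1,$$
and $w$ adds $p-1$ parameters. The equation $(\theta G\nabla V)(\xi)=-f_w(\xi)\bmod t^L$ has rank $L(d-1)$ in $G$. So $G$ belongs to a set of codimension at least $L-p$, which depends only on $M$ and on the chosen coordinate.

We take for $\E_N$ the union of the countably many sets obtained in the two parts.
\findemo

\section{Stability Results for General Inputs}\label{General}

We keep the assumptions and notations of Section~\ref{Perturb}. The first theorem shows that the restrictions of \cite{JN} on the inputs and on the sets $\K_i$ are generically unnecessary.

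\begin{theo}\label{local}
Assume (W), and consider the fields \eqref{perturbed} with $G\notin\E_N$. For every active relaxed input $u$, every scale $\rho>0$ and every $R<R^*$, only finitely many limit energies lie in $[0,R]$. Consequently (S) is asymptotically stable, with a basin that may depend on $u$ and $\rho$.

In particular the system is asymptotically stable for every input if and only if all its modes are dissipative.
\end{theo}

\demo
Since $u$ is active, it has a limit input $w$ with $\int_0^1\sum_{i\in D}w_i>0$. So there is a set $I$ that meets $D$ and for which $T=\{t;\ I_w(t)=I\}$ has positive measure. By Proposition~\ref{limit} it is enough to show that $\M_w^\rho\cap\{V\le R\}$ is finite.

Assume that it contains a sequence $(x_a)_{a\ge1}$ of distinct points. Apply the first part of Proposition~\ref{generic} to each of the countably many choices of $\nu_I+1$ of them. We get a time $t\in T$ at which all the points $\Phi_w^\rho(t,x_a)$, except at most $\nu_I$, are zeros of $f^G_{w(t)}$. These points are distinct and lie in the compact set $\{V\le R\}$. This contradicts the second part of the proposition.

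For the last statement, it remains to observe that a constant input $i\notin D$ conserves $V$.
\findemo

By Remark~\ref{shrink}, Theorem~\ref{local} applies near the origin to every analytic system with an analytic weak Lyapunov function. We now turn to attraction of the whole of $\W$.

\begin{theo}\label{global}
Assume (W) and that all the modes are dissipative. For the fields \eqref{perturbed} with $G\notin\E_N$, the following statements are equivalent:
\begin{enumerate}
\item no convex combination of the $f_i^G$ vanishes at a point of $\W\setminus\{0\}$;
\item every relaxed input has at most $\nu\le p-1$ resonances;
\item every input drives all the points of $\W$ to the origin at all but finitely many time scales.
\end{enumerate}
\end{theo}

\demo
$1.\Rightarrow2.$ Assume that $u$ has $\nu+1$ resonances, and fix a limit input $w$ of $u$. Proposition~\ref{limit} gives $\nu+1$ distinct pairs $(\rho_a,x_a)$ with $x_a\in\M_w^{\rho_a}\setminus\{0\}$. Their trajectories avoid the origin, so none of the vectors $f^G_{w(t)}(x_a(t))$ ever vanishes. This contradicts the first part of Proposition~\ref{generic}, for any $I$ such that $\{t;\ I_w(t)=I\}$ has positive measure.

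$2.\Rightarrow3.$ This follows from the definition of a resonance.

$3.\Rightarrow1.$ If $f_w^G(x)=0$ with $x\neq0$, apply Proposition~\ref{shadow} to the constant relaxed input $w$ and to $X=[1,2]\times\{x\}$. It gives an input for which all the scales in $[1,2]$ are resonant.
\findemo

\begin{rema}
If $\nu=0$ there is no exceptional scale, and the first statement is equivalent to attraction of $\W$ for all inputs. In the plane (W) forces $\nu=0$, and we recover, for generic systems, the criterion of \cite[Theorem 6]{JN}.
\end{rema}

\section{The Case of a Generic Energy}\label{Energy}

In physical models the couplings are often imposed, and it is the energy that is uncertain. Consider the fields $f_i=B_i\nabla V$, where the $B_i$ are constant matrices with $B_i+B_i^T\le0$. We write
$$B_w=\sum_iw_iB_i,\qquad K_i=\ker(B_i+B_i^T),\qquad K_I=\bigcap_{i\in I}K_i .$$
Let $V=V_0+\theta P$, where $V_0$ and $\theta$ are fixed analytic functions, $\theta$ does not vanish outside the origin, and $P$ ranges over the polynomials of degree at most $N$, with $N\ge p^2(d+3)$.

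We say that a neighborhood $\W$ is \emph{admissible} if on $\W$ the function $V$ is positive definite, proper as in Section~\ref{Position}, and without critical point other than the origin. For instance, if $V_0$ is a positive definite quadratic form and $\theta=\|x\|^4$, admissible neighborhoods exist for every $P$.

\begin{theo}\label{energy}
Assume that no $B_i$ is skew-symmetric and that $B_w$ is invertible for all $w\in\Delta$. Then for almost every $P$, on any admissible neighborhood, every relaxed input has at most $p-1$ resonances. In particular the system is then asymptotically stable for every input.
\end{theo}

\demo
Assume that some relaxed input has $p$ resonances. The fields $B_w\nabla V$ vanish only at the origin. We argue as in the proofs of Theorem~\ref{global} and Proposition~\ref{generic}, applying Lemma~\ref{regular} to the $p$-th power of the analytic set $\K_I=\{\nabla V\in K_I\}$ for a suitable $I$. We obtain scales $\rho_a$, an analytic germ $v$, and analytic germs $\xi_1,\dots,\xi_p$ at distinct nonzero points and with nonzero velocities, such that
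$$y_a:=\nabla V(\xi_a)\in K_I,\qquad\dot\xi_a=\rho_aB_vy_a .$$

Let $l=p(d+1)+1$. The $l$-jets of the $\xi_a$ are determined by the $\rho_a$, the $\xi_a(0)$, and the $(l-1)$-jets of $v$ and of the $y_a$. Since $\dim K_I\le d-1$, these data range over a manifold $\J$ with
$$\dim\J\le p(d+1)+l(p-1)+pl(d-1)=pld-1 .$$
The polynomial $P$ satisfies the $pld$ linear equations
$$\nabla(\theta P)(\xi_a)=y_a-\nabla V_0(\xi_a)\bmod t^l,\qquad a=1,\dots,p.$$

These equations are independent. Indeed $N\ge p(l+1)$, so the $l$-jets of $P$, hence those of $\theta P$, can be prescribed arbitrarily at the $p$ points. Moreover, in local coordinates $(s,z_1,\dots,z_{d-1})$ in which $\xi_a(t)=(t,0)$, the function $\int_0^s\alpha_0+\sum_j\alpha_j(s)z_j$ has the arbitrary differential $(\alpha_0,\dots,\alpha_{d-1})$ along the curve. By Lemma~\ref{count}, $P$ belongs to a set of measure zero that depends only on $I$.
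\findemo

\begin{rema}
Both assumptions on the matrices are necessary for finiteness of the resonances, whatever the energy. A skew-symmetric $B_i$ conserves $V$. If $B_wy=0$ with $y\ne0$, then for small $\varepsilon>0$ the function $V(x)-\varepsilon\langle y,x\rangle$ has a local minimum near the origin. It is a nonzero equilibrium of $f_w$, and Proposition~\ref{shadow} gives an input with an interval of resonant scales.
\end{rema}

\section{The Linear Case}\label{Linear}

In this section $f_i(x)=B_ix$, and nothing is perturbed. We denote by $\Psi^\rho_w(t)$ the fundamental matrix of (S) for the relaxed input $w$. The scale $\rho$ is resonant for $w$ if and only if $\Psi_w^\rho(t)$ does not tend to $0$.

We begin with a quadratic $V$, which we can assume to be $\|x\|^2/2$. Then $\K_i=K_i=\ker(B_i+B_i^T)$. We set
$$k=\max_{i\ne j}\dim(K_i\cap K_j).$$
If the $B_i$ are Hurwitz, then $k\le d-1$.

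\begin{prop}\label{quadratic}
Assume that $V$ is quadratic and that $B_w$ is Hurwitz for all $w\in\Delta$. For each relaxed input $w$, there are at most $k(k-1)/2$ scales $\rho>0$ such that $\M_w^\rho\ne\{0\}$.
\end{prop}

\demo
Let $\rho_1,\dots,\rho_n$ be distinct scales of this kind. Choose $I$ such that $\{t;\ I_w(t)=I\}$ has positive measure. By \eqref{inK} and Lemma~\ref{regular}, applied with $X=K_I^n$, there are an analytic matrix $B(t)=\sum_{i\in I}v_i(t)B_i$ and analytic curves $\xi_a$ with
$$\dot\xi_a=\rho_aB(t)\xi_a,\qquad\xi_a(t)\in K_I,\qquad\xi_a(0)\ne0 .$$
Moreover $B=B(0)$ is a convex combination of the $B_i$, $i\in I$, so it is Hurwitz. The set $I$ has at least two elements, because a single Hurwitz matrix has no nonzero lossless arc. Hence $\kappa=\dim K_I\le k$.

Let $C$ be a matrix with $d-\kappa$ rows and kernel $K_I$. Define
$$C_0=C,\qquad C_{j+1}(t,\rho)=\partial_tC_j(t,\rho)+\rho\,C_j(t,\rho)B(t).$$
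Differentiating $C\xi_a=0$ gives $C_j(0,\rho_a)\xi_a(0)=0$ for all $j$. By induction, for $j\ge1$ the matrix $C_j(0,\rho)/\rho$ is a polynomial in $\rho$ of degree at most $j-1$, in which the coefficient of $\rho^{j-1}$ is $CB^j$.

The flow of $B$ preserves the norm on any $B$-invariant subspace of $K_I$, so such a subspace is trivial. Therefore the subspaces $\bigcap_{s\le j}\ker CB^s$ decrease strictly with $j$ until they reach $\{0\}$. We can thus complete the rows of $C$ into a basis by $\kappa$ rows, the $s$-th of which is a row of $CB^{j_s}$ with $1\le j_s\le s$.

Replace these $\kappa$ rows by the corresponding rows of $C_{j_s}(0,\rho)/\rho$. The determinant of the resulting $d\times d$ matrix is a nonzero polynomial in $\rho$, of degree $\sum_s(j_s-1)\le\kappa(\kappa-1)/2$. It vanishes at $\rho_1,\dots,\rho_n$.
\findemo

As in \cite[Section 7]{JN}, we now allow Lyapunov functions that are not quadratic.

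\begin{theo}\label{linear}
Let $B_1,\dots,B_p$ have a common weak Lyapunov function $V$, analytic near the origin. The following statements are equivalent:
\begin{enumerate}
\item all the convex combinations of the $B_i$ are Hurwitz;
\item for every input, the system is globally asymptotically stable at all but finitely many time scales.
\end{enumerate}
If they hold and $V$ is quadratic, then each input has at most
$$\frac{k(k-1)}2\le\frac{(d-1)(d-2)}2$$
resonant scales.
\end{theo}

\demo
The bound follows from Propositions~\ref{limit} and~\ref{quadratic}.

$2.\Rightarrow1.$ The flow of $B_w$ is forward bounded. If $B_w$ is not Hurwitz, it therefore has a small nonzero periodic or constant solution. This solution is lossless at every scale, and Proposition~\ref{shadow} gives an input for which all the scales in $[1,2]$ are resonant.

$1.\Rightarrow2.$ Let $V=\sum_{m\ge2}V_m$ be the expansion of $V$ into homogeneous polynomials. The $V_m$ have no common real zero except the origin. By Hilbert's basis theorem this already holds for finitely many of them. So $Q=\sum_{m\le m_0}V_m^2$ is a positive definite polynomial for some $m_0$.

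\emph{Step 1. If $\rho$ is resonant for a relaxed input $u$ and $w$ is a limit input of $u$, there is $\ell\ne0$ such that all the $V_m$ are constant along $\Psi_w^\rho(t)\ell$.}

Let $x$ have a positive limit energy, and let $\ell\ne0$ be a cluster point as in Proposition~\ref{limit}. By linearity $s\ell$ is a cluster point for $sx$. Hence $V(s\Psi_w^\rho(t)\ell)=V(s\ell)$ for all small $s$, and we compare the Taylor coefficients in $s$. Notice that $Q$ is constant along this trajectory and along each of its multiples.

\emph{Step 2. The resonant scales of any relaxed input $w$ are bounded above.}

Otherwise let $\rho_n\to+\infty$ be resonant. Let $w'$ be a limit input of $w$, and $t_0$ a Lebesgue point of $w'$. By Step 1 there are solutions $x_n$ for $w'$ at the scale $\rho_n$, with $\|x_n(t_0)\|=1$, along which $Q$ is constant. The functions $s\mapsto w'(t_0+s/\rho_n)$ converge to $w'(t_0)$ in $L^1_{\rm loc}$. So a subsequence of the curves $s\mapsto x_n(t_0+s/\rho_n)$ converges to a nonzero solution of $\dot y=B_{w'(t_0)}y$ along which $Q$ is constant. This is impossible for a Hurwitz matrix.

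\emph{Step 3. Analytic continuation in $\rho$.}

Fix an input $u$ and a limit input $w$ of $u$. The polynomials $F_t(\rho)=Q\circ\Psi_w^\rho(t)$ belong to a fixed finite-dimensional space, and they depend analytically on $\rho\in\R$. Let
$$r(\rho)=\dim\operatorname{span}\{F_t(\rho);\ t\ge0\},\qquad r'(\rho)=\dim\operatorname{span}\{(F_t(\rho),1);\ t\ge0\}.$$
We have $r'(\rho)=r(\rho)$ if some linear form takes the value $1$ on all the $F_t(\rho)$, and $r'(\rho)=r(\rho)+1$ otherwise. Each of the two ranks takes its maximal value outside the zeros of a nonzero analytic minor. Hence both are constant outside a locally finite set $Z\subset\R$.

By Step 2 there is $\rho^*>0$ such that $F_t(\rho)\to0$ as $t\to+\infty$ whenever $\rho\ge\rho^*$. For these scales there is no linear form as above. Thus $r'=r+1$ on $[\rho^*,+\infty[$, and consequently on $\R\setminus Z$.

On the other hand, if $\rho$ is resonant for $u$, Step 1 provides such a form, namely $F\mapsto F(\ell)/Q(\ell)$. The resonant scales of $u$ therefore belong to the finite set $Z\cap[0,\rho^*]$.
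\findemo

Proposition~\ref{quadratic} has two consequences for nonlinear systems, neither of which involves genericity.

\begin{cor}\label{smooth}
Let $f_1,\dots,f_p$ be smooth fields with a common smooth weak Lyapunov function $V$ whose Hessian at the origin is positive definite. Assume that all the convex combinations of the matrices $\D f_i(0)$ are Hurwitz. Then, for every input, the origin is asymptotically stable at all time scales except at most $(d-1)(d-2)/2$.
\end{cor}

\demo
The quadratic part of $V$ is a weak Lyapunov function for the linearized system. Let $w$ be a limit input of the given input. Let $\rho$ be a scale at which the linearized system has no nonzero lossless trajectory for $w$. By Proposition~\ref{quadratic} this excludes at most $(d-1)(d-2)/2$ scales.

If points $x_n\in\M_w^\rho\setminus\{0\}$ tended to the origin, a subsequence of $\Phi^\rho_w(\cdot,x_n)/\|x_n\|$ would converge to such a trajectory. So the origin is isolated in $\M^\rho_w$. By Proposition~\ref{limit} the positive limit energies are bounded away from zero.
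\findemo

\begin{cor}\label{explicit}
Under the assumptions of Proposition~\ref{quadratic}, the system
$$\dot x=(1+V(x))B_ux$$
is asymptotically stable for every input, and has at most $k(k-1)/2$ positive limit energies for each input and each scale.
\end{cor}

\demo
A lossless trajectory of energy $R$ at the scale $\rho$ is a lossless trajectory of the linear system at the scale $\rho(1+R)$. Apply Propositions~\ref{limit} and~\ref{quadratic}.
\findemo

We do not know whether the equivalence in Theorem~\ref{linear} holds for linear systems that are only assumed to be uniformly stable.

\section{Examples}\label{Examples}

\begin{ex}[Many resonant scales]\label{many}\rm
Let $d=2m+2$. On $\mathbb{C}^{m+1}$, with coordinates $(x_1,\dots,x_m,y)$ and $z=\sum_jx_j$, consider
$$\dot x_j=\ii\,2^jx_j-\bar c\,y-\bar y,\qquad\dot y=c\,z+\bar z-y .$$
The three modes correspond to the three cube roots $c$ of $27$. The convex combinations correspond to the points $c$ of a triangle that contains the disc $|c|\le3/2$. For $V=\frac12(\sum_j|x_j|^2+|y|^2)$ we get $\dot V=-|y|^2$. The lossless trajectories at the scale $\rho$ are given by
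$$y=0,\qquad x_j(t)=e^{\ii\rho2^jt}x_j(0),\qquad c\,z+\bar z=0 .$$
For a constant $c$, the terms of negative frequency in the last equation give $x_j(0)=0$ for all $j$. So all the convex combinations are Hurwitz.

Now let $c(t)=-e^{-\ii t}$ and $\rho=1/(2^j+2^l)$ with $1\le j\le l\le m$. Then $z=e^{\ii\rho2^jt}+e^{\ii\rho2^lt}$ satisfies $cz+\bar z=0$. By Proposition~\ref{shadow}, one input has at least
$$\frac{m(m+1)}2=\frac{d(d-2)}8$$
resonant scales. The order $d^2$ in Theorem~\ref{linear} is thus optimal, already for three modes. For $m=1$ we have $k=2$, and the bound $k(k-1)/2$ is attained.
\end{ex}

\begin{ex}[Nonuniform basins and the need for genericity]\rm
Take $m=1$ in Example~\ref{many}, and add a perturbation \eqref{perturbed} with $\|\theta G\|\le1/2$. At the point $(x,0)$, its $y$-component $e(x)$ satisfies $|e(x)|\le|x|/2$. The feedback $c=-(\bar x+e(x))/x$ has modulus at most $3/2$, and it makes the punctured plane $\{y=0,\ x\neq0\}$ invariant. So each point of this plane starts a lossless trajectory for some relaxed input.

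By Proposition~\ref{shadow}, every neighborhood of the origin contains a point that some input does not drive to the origin. The basin in Theorem~\ref{local} cannot therefore be chosen independently of the input.

If $\theta G$ is a constant matrix, the system is linear, and it is not asymptotically stable for such an input. Thus Theorem~\ref{local} fails without perturbation, and also if only linear perturbations are allowed.

Finally, multiply the unperturbed fields by $1+V$, as in Corollary~\ref{explicit}. No convex combination vanishes outside the origin. But for $c(t)=-e^{-\ii t}$ and each $\rho\in[\frac1{16},\frac18]$, the point $(\sqrt{2R},0)$ with $\rho(1+R)=\frac14$ starts a lossless trajectory. Some input then has an interval of resonant scales, so genericity cannot be removed from Theorem~\ref{global} either.
\end{ex}

\begin{ex}[The bound $p-1$ is attained]\rm
Choose real polynomials $h_1,\dots,h_p$ such that the $p$ vectors $(a\,h_i(a))_{1\le a\le p-1}$ are the vertices of a simplex of $\R^{p-1}$ with the origin in its interior. On $\mathbb{C}\times\R$ consider the modes
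$$\dot x=\ii x-y\,h_i(|x|^2)\,x,\qquad\dot y=|x|^2h_i(|x|^2)-y .$$
For $V=\frac12(|x|^2+y^2)$ we get $\dot V=-y^2$. Hence (W) holds on $\R^3$ and $\nu=p-1$.

Let $\theta=e^{-V}$ and let $G\in\G_N$ be small, so that in particular $\|\theta G\|\le1/2$ everywhere. A zero of $f_w^G$ must satisfy $y=0$, and there the $x$-component of $f_w^G$ has modulus at least $|x|/2$. So the first statement of Theorem~\ref{global} holds.

Take one point on each of the circles $\{|x|^2=a,\ y=0\}$, $a=1,\dots,p-1$. For each $i$, the $y$-components of $f_i^G$ at these points form a vector of $\R^{p-1}$. For small $G$ these $p$ vectors still span a simplex with the origin in its interior. The barycentric coordinates of the origin define a feedback that makes the product of the circles invariant.

One relaxed input has therefore $p-1$ lossless trajectories with distinct positive energies. By Proposition~\ref{shadow}, some input has $p-1$ resonances. This holds for all $G$ in a neighborhood of $0$.

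The same feedback works if the $a$-th circle is run at a scale $\rho_a$ of its own. So the $p-1$ resonances can also be placed at any $p-1$ prescribed time scales.
\end{ex}

\end{document}
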